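# THE PRICE OF CERTIFYING LEARNED SUBGROUPS: OPTIMALITY OF SPLITTING AND A CUBE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A subgroup learned from labels can be given a valid interval by withholding some labels from the selector. The withheld labels could have found a better subgroup, so precision is bought with accuracy. We determine the optimal exchange rate, up to constants, for selectors of unrestricted complexity. The comparison includes every procedure, even one that replaces the selector and reuses all labels. Suppose between $L$ and $2L$ labels reach a group, and we accept a loss of $\Delta$ in its positive proportion, averaged over these budgets. If coverage must hold at each budget, the minimax width has order $(1+\Delta L)^{-1/2}$, which sample splitting attains. If coverage may also be averaged over budgets, the minimax width has order $(L^{2/3}+\Delta L)^{-1/2}$ for $\Delta\ge e^{-L^{1/3}}$. Thus the precision of $L^{2/3}$ held-out labels is available almost for free, and greater precision costs as much as a holdout. The upper bound comes from an explicit black-box procedure that applies to any learning problem with bounded loss. The lower bounds hold for binary labels in a known finite pool, once the pool-to-group size ratio exceeds a threshold that does not depend on $L$.

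## 1 INTRODUCTION

In programmatic weak supervision, a few true labels are used to assess subgroups of a large unlabeled pool (Álvarez et al., 2025). The same labels can also be used to find a subgroup in which one class dominates. Anonymous (2026) shows experimentally that using one sample for both tasks can cause severe undercoverage. That work restores coverage for arbitrary selectors by separating selection from estimation. On its image tasks, the resulting intervals are 1.42–1.98 times as wide as intervals computed from all labels.

This leaves open whether separation is the right way to spend the labels. There are many alternatives: one can correct for selection, stabilize the selector, average its outputs, or return a different group that is easier to assess. A user would accept any of these if the returned group were nearly as good. We therefore ask how narrow an interval can be when the group may be worse, by at most $\Delta$, than the group selected from all labels.

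At a single budget, one label can change a learner's accuracy by a constant (Gastpar et al., 2024b). We accordingly average accuracy over budgets between $L$ and $2L$, counted in labels that reach a group. Withholding $k$ such labels then costs at most $k/L$ and gives width of order $k^{-1/2}$. Splitting therefore achieves width of order $(\Delta L)^{-1/2}$.

Whether this can be improved depends on the meaning of coverage. If every budget must be covered, no procedure improves on splitting by more than a constant in the worst case. If coverage is averaged over budgets, width $O(L^{-1/3})$ is attainable at exponentially small cost. For example, at $\Delta=1/L$ the optimal width is constant under the first requirement and of order $L^{-1/3}$ under the second. At $\Delta=L^{-1/2}$ the orders are $L^{-1/4}$ and $L^{-1/3}$.

The paper makes three contributions.

- We give a procedure that wraps any learner with bounded loss and estimates the value of its own output to mean absolute error $O(L^{-1/3})$. Its total accuracy loss over $L$ budgets is at most $e^{-L^{1/3}}$ (Theorem 4).
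- We prove a lower bound against all procedures. It rests on a pool in which, at most budgets, every nearly optimal group has an uncertain proportion (Theorem 5).
- We combine these results into matching bounds on the accuracy–width trade-off under both coverage requirements (Theorem 3).

## 2 Related Work

**Splitting and selective inference.** Sample splitting is a standard route to inference after selection (Cox, 1975; Wasserman & Roeder, 2009). Rinaldo et al. (2019) call its cost the inference–prediction tradeoff and compare it with uniform inference in a many-means model. Simultaneous inference (Berk et al., 2013) and data carving (Fithian et al., 2014) reuse the selection sample. We optimize jointly over the selection and the interval.

**Estimability.** Gastpar et al. (2024a;b) show that the risk of some learners cannot be estimated from their training data, and that learning well can preclude estimability. Feldman et al. (2026) treat general data-dependent events and prove impossibility for the mean of an empirical winner. Their hard instances are tuned to a given sample size. Ours is hard across a whole range of sizes and for every nearly as accurate replacement of the learner.

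**Stability and sequential evaluation.** Progressive validation evaluates an average of successive models (Blum et al., 1999). The cram method evaluates the last model under a stability assumption (Jia et al., 2024). Bagging enforces stability by omitting part of the sample from each fit (Soloff et al., 2024), and Chakraborty et al. (2026) study the accuracy cost of stability constraints. Our procedure needs no stability, and its successive outputs may be unrelated.

**Sources of the techniques.** Keeping the best validated model so far is a device from monotone learning (Bousquet et al., 2022). Cube-root rates are known for tracking sequences of bounded variation (Baby & Wang, 2019). Our switching rule is the asymmetric Prod update of Even-Dar et al. (2008) and Sani et al. (2014). The lower bound uses sparse mixtures at their detection boundary (Ingster, 1997; Donoho & Jin, 2004) and an elementary all-or-nothing threshold (see Niles-Weed & Zadik, 2021). We prove the forms of these facts that we need.

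## 3 Accuracy cost and interval width

This section defines the trade-off, records what splitting achieves and states the main result.

**Setting.** A known pool has $n$ instances with fixed, unknown labels $y_i\in\{0,1\}$. The positive proportion of a group $I$ is $p_I=|I|^{-1}\sum_{i\in I}y_i$. Fix an integer $\rho$ dividing $n$, and call $I$ *eligible* if $|I|\ge n/\rho$. The aim is to find an eligible group with a large proportion and to give an interval for that proportion.

Labels are observed at independent uniform draws from the pool. A *round* consists of $\rho$ draws, so a smallest eligible group receives one label per round on average. A *selector* maps the first $t$ rounds to an eligible group $A_t$. A *procedure* maps the same rounds to an eligible group $I_t$ and an interval $\mathcal C_t$. Both may be randomized, and the procedure may depend arbitrarily on the selector.

**Definition 1 (Cost, width and coverage).** Let $T$ be uniform on $\{L,\dots,2L-1\}$ and independent of the draws. A procedure has
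$$
\text{cost}=\max_y\,\mathbb E_y\,[\,p_{A_T}-p_{I_T}],\qquad \text{width}=\max_y\,\mathbb E_y\,|\mathcal C_T|.
$$
It has *pointwise coverage* if $\mathbb P_y\{p_{I_t}\in\mathcal C_t\}\ge1-\delta$ for every $y$ and $t$. It has *average coverage* if $\mathbb P_y\{p_{I_T}\in\mathcal C_T\}\ge1-\delta$ for every $y$.

For a given pool and selector, take the infimum of the width over procedures with cost at most $\Delta$ and pointwise coverage. Let $W^{\rm pt}(L,\Delta,\rho)$ be the supremum of this quantity over pools and selectors. Define $W^{\rm av}(L,\Delta,\rho)$ in the same way with average coverage.

**Bounded learning problems.** Our upper bounds use only the following structure. There are i.i.d. observations $Z_1,Z_2,\dots$, a set of actions, and a known score $u(a,z)\in[0,1]$. An action has value $U(a)=\mathbb E\,u(a,Z_1)$.

The pool is an example, with one round as one observation. A round hits an eligible group $I$ with known probability $c_I=1-(1-|I|/n)^\rho\ge1/2$. Let $u(I,Z)$ be the label of the first hit divided by $2c_I$, or zero if there is no hit. Then $U(I)=p_I/2$.

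**Proposition 2 (Splitting).** *For $0\le\Delta\le1$ and all $L,\rho$, we have $W^{\rm av}\le W^{\rm pt}\le C_\delta(1+\Delta L)^{-1/2}$.*

To see this, put $k=\lfloor\Delta L\rfloor$ and return $A_{t-k}$. The sum $\sum_{t=L}^{2L-1}(p_{A_t}-p_{A_{t-k}})$ telescopes to at most $k$. Hoeffding's inequality on the last $k$ rounds gives the interval. If $k=0$, return $[0,1]$.

**Theorem 3 (Optimal trade-off).** *For each $\delta\in(0,1)$ there are $\Delta_0>0$ and $L_0$ with the following property. For each $0<\Delta\le\Delta_0$ there is $\rho_0(\Delta,\delta)$ such that, for all $L\ge L_0$ and $\rho\ge\rho_0$,*
$$
W^{\rm pt}(L,\Delta,\rho)\asymp\frac1{\sqrt{1+\Delta L}}. \tag{1}
$$
*If also $\Delta\ge e^{-L^{1/3}}$, then*
$$
W^{\rm av}(L,\Delta,\rho)\asymp\frac1{\sqrt{L^{2/3}+\Delta L}}. \tag{2}
$$
*The implied constants depend only on $\delta$. The upper bounds hold for every $\rho$.*

The quantity under each square root is an effective number of estimation labels. Under either requirement, width $O(L^{-1/2})$ forces a constant accuracy cost in the worst case. We first construct the procedure behind the term $L^{2/3}$.

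## 4 Certification without withholding labels

A selector's value can rise and fall arbitrarily with $t$, so its recent performance need not describe its current output. The procedure uses the fact that such fluctuations can be exploited. If the selector often falls below its earlier outputs, returning a good earlier output improves accuracy. If it rarely does so, its value stays close to a nearly monotone sequence, which can be tracked.

**A reference sequence.** Put $k=\lceil L^{2/3}\rceil$ and $t_j=L+jk$. Batch $j$ consists of the budgets $t_j\le t<t_{j+1}$. Let $\widehat U_j(a)$ be the mean score of $a$ on $Z_{t_{j-1}+1},\dots,Z_{t_j}$.

Set $B_0=B_1=A_L$. For $j\ge2$, let $a_1=B_{j-1}$, and draw $a_2,\dots,a_{k+1}$ independently and uniformly from the $k$ selector outputs in batch $j-2$. Let $B_j$ be a candidate $a_i$ maximizing
$$
\widehat U_j(a_i)-\lambda_i,\qquad \lambda_i=\sqrt{(\log i)/k}. \tag{3}
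$$
The random order and increasing penalty avoid a logarithmic loss from comparing many candidates.

**Choosing the output.** Put $\eta=L^{-1/3}/2$ and $\omega_L=\eta e^{-L^{1/3}}$. At budget $t$ in batch $j$, return
$$
\widehat A_t=\begin{cases}B_j&\text{with probability }\beta_t=\omega_t/(1+\omega_t),\\ A_t&\text{otherwise.}\end{cases}
$$
When the next observation arrives, update
$$
x_t=u(B_j,Z_{t+1})-u(A_t,Z_{t+1}),\qquad \omega_{t+1}=\omega_t(1+\eta x_t). \tag{4}
$$
Whichever action is returned, report the estimate $\widehat V_t=\widehat U_j(B_{j-1})$. In batch $0$, report $1/2$.

**Theorem 4 (Cube-root certification).** *There is an absolute constant $C$ such that, for every bounded learning problem, distribution, selector and $L\ge1$,*
$$
\sum_{t=L}^{t'}\mathbb E\big[U(A_t)-U(\widehat A_t)\big]\le e^{-L^{1/3}}\quad(L\le t'<2L),
\qquad
\frac1L\sum_{t=L}^{2L-1}\mathbb E\big|\widehat V_t-U(\widehat A_t)\big|\le CL^{-1/3}.
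$$

The proof is in Appendix A. The procedure calls the selector once per budget and always returns one of its outputs. Restarting at powers of two gives total cost below $2$ over any horizon.

In the pool, Markov's inequality shows that $2\widehat V_t\pm2CL^{-1/3}/\delta$ has average coverage. The cost is at most $2e^{-L^{1/3}}/L$. Together with Proposition 2, this proves the upper bounds in Theorem 3.

## 5 Limits of label reuse

We now show that neither upper bound can be improved. The procedure is given the full description of the selector and unlimited computation.

**Theorem 5 (Width lower bound).** *For each $\delta\in(0,1)$ there are positive constants $c_*,D,R_0$ with the following property. For each integer $R\ge R_0$ there is $\rho_1(R,\delta)$ such that, whenever $L\ge DR$ and $\rho\ge\rho_1$, some pool and selector satisfy both statements below.*

1. *Every procedure with cost at most $c_*/R$ and pointwise coverage has width at least $c_*\sqrt{R/L}$.*
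2. *If $L\ge DR^3$, the same conclusion holds under average coverage.*

Taking $R=\lfloor\min\{c_*/\Delta,L/D\}\rfloor$ gives the lower bound in (1). Taking $R=\lfloor\min\{c_*/\Delta,(L/D)^{1/3}\}\rfloor$ gives the lower bound in (2). In both cases $R\le c_*/\Delta$, so $\rho_0$ can be chosen independently of $L$. This completes the derivation of Theorem 3.

**Why good groups remain uncertain.** Appendix B divides the budgets into $R$ stages. In each stage a new population of cells becomes identifiable, with a baseline proportion higher than the last by order $1/R$. A few of its cells are better still. Their rarity is tuned so that each of the best-looking cells has a constant probability of being merely lucky. A procedure that avoids these cells loses order $1/R$ in accuracy. A procedure that uses them has uncertainty of order $\sqrt{R/L}$, as if only the current stage's labels were available for estimation.

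**Why the two requirements differ.** Resolving this uncertainty raises the best known proportion by at least order $\sqrt{R/L}$ per stage. Proportions are bounded, so this can happen in every stage only if $R^3\lesssim L$. For larger $R$, we place the better cells in a random minority of stages. Average coverage may ignore these stages. Pointwise coverage must guard against them in every stage.

**Changing the output is necessary.** The small cost in Theorem 4 pays for the freedom to return an earlier output. Without that freedom, no vanishing width is possible in general.

**Proposition 6 (Unmodified selectors).** *For large $L$, and $\rho$ sufficiently large in terms of $L$ and $\delta$, there is a selector for which every procedure with $I_t=A_t$ and average coverage has width at least $c_\delta>0$.*

**Other learning problems.** The pool is a bounded learning problem, and both upper bounds hold for all such problems. Hence (1) and (2) are also the minimax laws for learning with bounded loss from between $L$ and $2L$ observations.

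They remain so for choosing a classifier from a prescribed finite class under zero-one loss. To see this, append an independent uniform variable to $Z$ and use it to round $u(a,Z)$ to a bit. Regard that bit as the prediction of classifier $a$ on an input whose label is $1$.

## 6 Conclusion

For unrestricted selectors, sample splitting attains the optimal exchange between accuracy and width when every budget must be covered. Averaging coverage over budgets supplies the equivalent of $L^{2/3}$ estimation labels at exponentially small cost. In the worst case, any greater precision must be paid for at the rate of splitting. Appendix C describes what these results leave open.

## REFERENCES

Verónica Álvarez, Santiago Mazuelas, Steven An, and Sanjoy Dasgupta. Reliable programmatic weak supervision with confidence intervals for label probabilities. *IEEE TPAMI*, 2025.

Anonymous. Group-local anchoring for subgroup intervals in programmatic weak supervision. Submission to ICLR 2027, 2026.

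Dheeraj Baby and Yu-Xiang Wang. Online forecasting of total-variation-bounded sequences. In *NeurIPS*, 2019.

A. D. Barbour and Peter Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 1984.

Richard Berk, Lawrence Brown, Andreas Buja, Kai Zhang, and Linda Zhao. Valid post-selection inference. *Annals of Statistics*, 41, 2013.

Avrim Blum, Adam Kalai, and John Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

Olivier Bousquet, Amit Daniely, Haim Kaplan, Yishay Mansour, Shay Moran, and Uri Stemmer. Monotone learning. In *COLT*, 2022.

Abhinav Chakraborty, Yuetian Luo, and Rina Foygel Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

D. R. Cox. A note on data-splitting for the evaluation of significance levels. *Biometrika*, 62, 1975.

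David Donoho and Jiashun Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 2004.

Eyal Even-Dar, Michael Kearns, Yishay Mansour, and Jennifer Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

Vitaly Feldman, Satyen Kale, Vinod Raman, Kunal Talwar, and Ambuj Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

William Fithian, Dennis Sun, and Jonathan Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

Michael Gastpar, Ido Nachum, Jonathan Shafer, and Thomas Weinberger. Fantastic generalization measures are nowhere to be found. In *ICLR*, 2024a.

Michael Gastpar, Ido Nachum, Jonathan Shafer, and Thomas Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024b.

Yuri Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 1997.

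Zeyang Jia, Kosuke Imai, and Michael Lingzhi Li. Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031, 2024.

Jonathan Niles-Weed and Ilias Zadik. It was "all" for "nothing": Sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.

Alessandro Rinaldo, Larry Wasserman, and Max G'Sell. Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. *Annals of Statistics*, 47, 2019.

Amir Sani, Gergely Neu, and Alessandro Lazaric. Exploiting easy data in online optimization. In *NeurIPS*, 2014.

Jake Soloff, Rina Foygel Barber, and Rebecca Willett. Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511, 2024.

Larry Wasserman and Kathryn Roeder. High-dimensional variable selection. *Annals of Statistics*, 37, 2009.

## A Proof of Theorem 4

We show that the reference sequence is nearly monotone and nearly dominates the selector, and then analyze the switching rule. Throughout this appendix, $C$ denotes absolute constants.

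Write $u_t=U(A_t)$ and $v_j=U(B_j)$. Let $j(t)$ be the batch containing $t$, and put $J=\lceil L/k\rceil$, so that $J\le2\sqrt k$. For the analysis only, set $A_t=A_{2L-1}$ for $t\ge2L$ and continue the construction through $B_{J+1}$.

### A.1 The reference sequence

Fix $j\ge2$. The candidates are independent of the observations used in $\widehat U_j$. Define
$$
\zeta=\max_i\big(|\widehat U_j(a_i)-U(a_i)|-\lambda_i\big)_+ .
$$
Hoeffding's inequality gives $\mathbb P\{\zeta>z\}\le\sum_i2i^{-2}e^{-2kz^2}$ for $z\ge0$. Hence $\mathbb E\zeta\le C/\sqrt k$. By (3),
$$
v_j\ge U(a_i)-2\lambda_i-2\zeta\qquad\text{for every }i. \tag{5}
$$
Since $\lambda_1=0$, the case $i=1$ gives $\mathbb E(v_{j-1}-v_j)_+\le C/\sqrt k$. The values lie in $[0,1]$, so
$$
\mathbb E\sum_{j=1}^{J+1}|v_j-v_{j-1}|\le1+2\sum_{j=1}^{J+1}\mathbb E(v_{j-1}-v_j)_+\le C. \tag{6}
$$

Let $a$ be one more independent uniform draw from the outputs in batch $j-2$. Let $i^*$ be the first $i\in\{2,\dots,k+1\}$ with $U(a_i)\ge U(a)$, or $\infty$ if there is none. Exchangeability gives $\mathbb P\{i^*>i\}\le1/i$ for $1\le i\le k+1$. Therefore
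$$
\mathbb E[\lambda_{i^*};\,i^*<\infty]\le\sum_{i\ge1}\frac{\lambda_{i+1}-\lambda_i}{i}\le\frac C{\sqrt k}.
$$
Apply (5) at $i^*$, and use $\mathbb P\{i^*=\infty\}\le1/(k+1)$. This yields
$$
\frac1k\sum_{t\text{ in batch }j-2}\mathbb E(u_t-v_j)_+=\mathbb E\big(U(a)-v_j\big)_+\le\frac C{\sqrt k}.
$$
Now $(u_t-v_j)_+\le(u_t-v_{j+2})_+ +|v_{j+2}-v_j|$. Summing over batches and using (6) gives
$$
\sum_{t=L}^{2L-1}\mathbb E(u_t-v_{j(t)})_+\le CJ\sqrt k+Ck\le CL^{2/3}. \tag{7}
$$
For $j\ge1$ we also have $\mathbb E|\widehat U_j(B_{j-1})-v_{j-1}|\le1/\sqrt k$. Batch $0$ contributes at most $k$ to the next sum, so (6) gives
$$
\sum_{t=L}^{2L-1}\mathbb E|\widehat V_t-v_{j(t)}|\le CL^{2/3}. \tag{8}
$$

### A.2 The switching rule

Update (4) implies $1+\omega_{t+1}=(1+\omega_t)(1+\eta\beta_tx_t)$. Taking logarithms and summing,
$$
\eta\sum_{t=L}^{t'}\beta_tx_t\ge\log(1+\omega_{t'+1})-\omega_L. \tag{9}
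$$
Given the past at budget $t$, the weight $\beta_t$ is fixed and $x_t$ has mean $v_{j(t)}-u_t$. Thus $\mathbb E[\beta_tx_t]=\mathbb E[U(\widehat A_t)-u_t]$. The right side of (9) is at least $-\omega_L$, which proves the cost bound.

For $|z|\le1/2$ we have $\log(1+z)\ge z-z^2$. Hence $\log\omega_{2L}\ge\log\omega_L+\eta\sum_tx_t-\eta^2L$. Substitute this in (9) with $t'=2L-1$ and take expectations:
$$
\sum_{t=L}^{2L-1}\mathbb E\big[(1-\beta_t)(v_{j(t)}-u_t)\big]\le\frac{\log(1/\omega_L)+\omega_L}{\eta}+\eta L\le CL^{2/3}. \tag{10}
$$
Finally,
$$
\mathbb E|U(\widehat A_t)-v_{j(t)}|=\mathbb E\big[(1-\beta_t)|u_t-v_{j(t)}|\big]\le\mathbb E\big[(1-\beta_t)(v_{j(t)}-u_t)\big]+2\,\mathbb E(u_t-v_{j(t)})_+ .
$$
Summing this inequality and applying (7), (8) and (10) proves the error bound. □

## B Proofs for Section 5

We construct a prior on labelings and let the selector be Bayes optimal for it. Sections B.1–B.4 use Poisson sample counts. Section B.5 transfers the result to a finite pool.

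We use two standard facts. First, the Berry–Esseen theorem says that a sum of independent variables bounded by $b$, with total variance $\sigma^2$, is within $Cb/\sigma$ of the matching normal law in Kolmogorov distance. By taking limits, this also holds for linear combinations of independent Poisson variables with coefficients bounded by $b$. Second, $\mathrm{Bin}(\ell,f)$ and $\mathrm{Poi}(\ell f)$ are within $f$ in total variation (Barbour & Hall, 1984).

### B.1 The prior

Put $\varepsilon=(1-\delta)/12$. We will choose a small absolute constant $h_0\le1/8$. We will also choose an integer $D\ge2/\varepsilon$ and a constant $C_0\ge2$, both depending only on $\delta$. For $R_0\le R\le L/D$, define
$$
J=\max\Big\{1,\Big\lfloor\frac L{DR^3}\Big\rfloor\Big\},\quad N=DJ,\quad \kappa=\frac L{NR},\quad h=\frac{h_0}{\sqrt\kappa},\quad g=\frac{h_0}R .
$$
There are two cases.

- **Case I:** $L\ge DR^3$. Then $R^2\le\kappa\le2R^2$ and $h\le g$. Set $q=1$.
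- **Case II:** $L<DR^3$. Then $J=1$, $1\le\kappa<R^2$ and $h>g$. Set $q=g/(C_0h)\le1/2$.

In both cases,
$$
qh\ge\frac{h_0}{C_0R},\qquad \frac h{\sqrt N}=h_0\sqrt{\frac RL}. \tag{11}
$$

A *cell* is a set of instances whose size is $1/N$ of the minimum group size. At budget $t$, its *exposure* is $s=t/N$. In the Poisson model, a cell with proportion $p$ shows $\mathrm{Poi}(sp)$ ones and $\mathrm{Poi}(s(1-p))$ zeros. All counts are independent given the proportions.

For $0\le r<R$, stage $r$ consists of the exposures $s_r\le s<s_{r+1}$, where $s_r=(R+r)\kappa$. Its baseline is $b_r=1/2+rg$. A budget in stage $r$ is *regular* if $s\ge s_r+\varepsilon\kappa$. The fraction of budgets that are not regular is at most $\varepsilon+R/L\le2\varepsilon$.

For each stage we take $J$ copies of the following structure, independently across stages and copies.

1. There are $K_r$ blocks, each containing $M_r$ ordinary cells and $H$ marker cells. One uniformly chosen block is *real*. Every cell in the other blocks has proportion $1/8$.
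2. The markers in the real block have proportion $1/4$.
3. The real block is *active* with probability $q$. If it is active, each ordinary cell is independently *high* with probability $\gamma_r$. If it is inactive, no cell is high.
4. High cells have proportion $b_r+h\le3/4$. The other ordinary cells in the real block have proportion $b_r$.

The next two lemmas choose $M_r$, $\gamma_r$ and $K_r$.

### B.2 One real block

Fix $r$ and write $M=M_r$ and $\gamma=\gamma_r$. Let $P_1$ and $P_0$ be the laws of one cell's counts at proportions $b_r+h$ and $b_r$. Let $\Lambda_s$ be their log-likelihood ratio at exposure $s$.

Parametrize $\gamma=1/(1+e^\theta)$. Given activity, cell $x$ is high with posterior probability $\pi_x$, whose log-odds are $\Lambda_{s,x}-\theta$. Define
$$
\nu_s(u)=M\gamma\,P_1\{u\le\Lambda_s-\theta<u+1\},\qquad Y_s=\prod_{x=1}^M\big(1-\gamma+\gamma e^{\Lambda_{s,x}}\big).
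$$
Thus $\nu_s(u)$ is the expected number of high cells in an active block whose log-odds lie in $[u,u+1)$. The variable $Y_s$ is the likelihood ratio of an active block to an inactive one.

**Lemma 7 (Lucky and high cells).** *For suitable absolute constants $h_0$ and $R_0$, there are $\theta>0$ and $D\le M\le De^{CR}$ such that:*

*(a) for $s_r\le s\le s_{r+1}$, we have $\nu_s(u)\le CDe^{-u/2}$ for all $u$, and $\nu_s(u)\ge2De^{-u/2}$ for $|u|\le c\sqrt R$;*

*(b) for the same exposures, $\mathbb E_{\rm active}(\log Y_s)_+\le CD$;*

*(c) for $1\le j\le R$ and $s\ge s_r+j\kappa$, we have $\mathbb E_{\rm inactive}\sqrt{Y_s}\le C/j$.*

*Here $c,C>0$ are absolute constants.*

*Proof.* (a) The variable $\Lambda_s$ is a linear combination of two Poisson counts, with coefficients of magnitude comparable to $h$. Write $\mathbb E_1e^{\lambda\Lambda_s}=e^{s\psi(\lambda)}$. Then $\psi(0)=0$, $\psi'(0)\asymp h^2$, and $\psi''\asymp h^2$ on $[0,1/2]$. Set
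$$
\theta=s_r\psi'(1/2),\qquad\sigma^2=s_r\psi''(1/2).
$$
Both are comparable to $h_0^2R$.

Let $Q$ have density $e^{\Lambda_s/2-s\psi(1/2)}$ with respect to $P_1$. Under $Q$ the counts are still independent Poisson variables. For $s_r\le s\le s_{r+1}$, the variable $\Lambda_s-\theta$ has mean $O(h_0^2)$ and variance in $[\sigma^2,2\sigma^2]$. Its Berry–Esseen error is $O(h_0/\sigma)$.

Choose $h_0$ small, and then $R_0$ large enough that $\sigma\ge1$. It follows that $Q\{u\le\Lambda_s-\theta<u+1\}$ is at most $C/\sigma$ for all $u$, and at least $c/\sigma$ for $|u|\le\sigma$. Since $(s-s_r)\psi(1/2)=O(1)$, undoing the change of measure gives
$$
\nu_s(u)\asymp M\gamma\,e^{s_r\psi(1/2)-\theta/2}\,e^{-u/2}\,Q\{u\le\Lambda_s-\theta<u+1\}.
$$
Convexity gives $0\le s_r\psi(1/2)\le\theta/2$. Take $M=\lceil C_1D\sigma\gamma^{-1}e^{\theta/2-s_r\psi(1/2)}\rceil$ with $C_1$ a large absolute constant. This proves (a) and the bounds on $M$. It also gives $M\gamma^2\le CD\sigma e^{-\theta/2}\le CD$.

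(b) Put $\chi=\gamma(e^{\Lambda_s}-1)$ and $\phi(z)=(1+z)\log(1+z)-z$. Since $\mathbb E_0\chi=0$, we have $\mathbb E_{\rm active}\log Y_s=M\,\mathbb E_0\phi(\chi)$.

When $\Lambda_s<\theta$, use $\phi(\chi)\le\chi^2\le\gamma^2+\gamma^2e^{2\Lambda_s}$. Otherwise use $\phi(\chi)\le\chi\log(1+\chi)\le\gamma e^{\Lambda_s}\log(1+e^{\Lambda_s-\theta})$. Changing measure to $P_1$ and summing over integers $u$,
$$
M\,\mathbb E_0\phi(\chi)\le M\gamma^2+\sum_{u<0}\nu_s(u)e^{u+1}+\sum_{u\ge0}\nu_s(u)(u+2)\le CD .
$$
The negative part satisfies $\mathbb E_{\rm active}(\log Y_s)_-=\mathbb E_{\rm inactive}[Y_s(\log Y_s)_-]\le1$. This proves (b).

(c) For an inactive block, $Y_s$ is a martingale in $s$. It therefore suffices to take $s=s_r+j\kappa$. Under $P_1$, the increment $\Lambda_s-\Lambda_{s_r}$ is independent of $\Lambda_{s_r}$. It has mean at least $cj$ and variance at most $Cj$.

Put $u=c\sqrt j$, with the constant from (a). For $j$ above an absolute constant, Chebyshev's inequality shows that the increment exceeds $u+3$ with probability at least $1/2$. Hence
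$$
M\gamma P_1\{\Lambda_s\ge\theta+3\}\ge\tfrac12\nu_{s_r}(-u)\ge e^{u/2}.
$$
On the event $\Lambda_s\ge\theta+3$ we have $1+\chi\ge\gamma e^{\Lambda_s}\ge4$, and so $(\sqrt{1+\chi}-1)^2\ge\gamma e^{\Lambda_s}/4$. Consequently
$$
\mathbb E_{\rm inactive}\sqrt{Y_s}=\Big(1-\tfrac12\mathbb E_0\big(\sqrt{1+\chi}-1\big)^2\Big)^M\le\exp(-e^{u/2}/8)\le C/j .
$$
For bounded $j$, the claim follows from $\mathbb E_{\rm inactive}\sqrt{Y_s}\le1$. □

### B.3 Locating the real block

Let $d$ be the Kullback–Leibler divergence of $\mathrm{Ber}(1/4)$ from $\mathrm{Ber}(1/8)$. Set
$$
K_r=\big\lceil\exp\{Hd\,(s_r+\varepsilon\kappa/2)\}\big\rceil .
$$
Below, $o(1)$ refers to $H\to\infty$ with $R$ and $\delta$ fixed. It is uniform in $L$ and in the budget.

**Lemma 8 (Identification time).** *Consider one copy of stage $r$. If $s\ge s_r+\varepsilon\kappa$, the most probable block is real with probability $1-o(1)$. If $s\le s_r$, the probability that any block has posterior probability above $1/2$ is $o(1)$.*

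*Proof.* Write $K=K_r$. Let $\Gamma_i$ be the likelihood ratio of real to non-real for the counts in block $i$. The posterior probabilities are proportional to the $\Gamma_i$.

In the real block, the markers contribute to $\log\Gamma_i$ a term with mean $Hds$ and variance at most $CHs$. The ordinary cells contribute a term with expected absolute value at most $CM_rs$. Both $M_r$ and $s\le4R^3$ are bounded in terms of $R$ and $\delta$, and $\kappa\ge1$. Thus $H^{-1}\log\Gamma_{\rm real}-ds\to0$ in probability, uniformly.

If $s\ge s_r+\varepsilon\kappa$, then $\Gamma_{\rm real}/K\to\infty$ in probability. The sum of the other ratios has mean $K-1$, so the first claim follows from Markov's inequality.

If $s\le s_r$, then $\Gamma_{\rm real}\le K':=K^{1-\varepsilon/(8R)}$ with probability $1-o(1)$. By a change of measure, the sum of $\Gamma_i\mathbb 1\{\Gamma_i\le K'\}$ over the other blocks has mean $(1-o(1))K$. Its variance is at most $KK'=o(K^2)$. The posterior probability of the real block therefore tends to zero in probability. Its expectation equals the expected sum of the squared posterior probabilities of all blocks. The second claim follows. □

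### B.4 Cost and coverage at one budget

A group is represented by cell weights $0\le w_x\le1/N$ with $\sum_xw_x\le1$. Its proportion is $\langle w,p\rangle=\sum_xw_xp_x$. Any remaining weight lies on instances labeled zero.

The selector returns the $N$ cells with the largest posterior means. Let $\Delta_t$ be a procedure's expected loss relative to this selector at budget $t$, under the prior law $\mathbb P$. Bayes optimality gives $\Delta_t\ge0$ for every $t$.

At a budget in stage $r$, let $\mathbb P_{\rm act}$ be $\mathbb P$ conditioned on stage $r$ being active. In Case I, $\mathbb P_{\rm act}=\mathbb P$. From here on, constants may depend on $\delta$.

**Lemma 9 (One budget).** *For suitable $D$ and $C_0$, there is $\tau=c\sqrt{R/L}$ such that, at every regular budget, any procedure returning $(w,\mathcal C)$ satisfies*
$$
\mathbb P_{\rm act}\{\operatorname{dist}(\langle w,p\rangle,\mathcal C)\le\tau\}\le6\varepsilon+CR\Delta_t+C\,\mathbb P\{|\mathcal C|>\tau\}+o(1). \tag{12}
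$$

*Proof.* Let $\mathcal F$ contain the counts and the procedure's random seed. Let $\mathcal G$ also contain the locations of the real blocks in stages $0,\dots,r$. Put $\mu_x=\mathbb E[p_x\mid\mathcal G]$, and let $V$ be the mean of the $N$ largest $\mu_x$.

Call the ordinary cells in the real blocks of stage $r$ *current*. For these cells, $\mu_x=b_r+\alpha h\pi_x$, where $\alpha$ is the probability of activity given $\mathcal G$. In Case I, $\alpha=1$.

**Step 1: the added information is negligible.** Fix one copy of a stage $r'\le r$. On its ordinary cells, the vector $(\mu_x-1/8)_x$ has $\ell_1$ norm at most $M_{r'}$. Substituting the most probable block for the real block gives an $\mathcal F$-measurable vector with the same norm bound. By Lemma 8, the two vectors agree with probability $1-o(1)$. For later stages, $\mu_x=\mathbb E[p_x\mid\mathcal F]$ by independence. Jensen's inequality and $J\le N$ now give
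$$
\frac1N\,\mathbb E\sum_{x\text{ ordinary}}\big|\mu_x-\mathbb E[p_x\mid\mathcal F]\big|=o(1).
$$
There are at least $N$ current cells, each with $\mu_x\ge1/2$, so $V$ is attained on ordinary cells. The selector's expected proportion is therefore at least $\mathbb EV-o(1)$. Thus
$$
\mathbb E[V-\langle w,\mu\rangle]\le\Delta_t+o(1), \tag{13}
$$
and the integrand is nonnegative.

Let $\xi=N^{-1}\sum(\mu_x-1/2)_+$, where the sum runs over the cells of later stages. A term is positive only for an ordinary cell whose block has posterior probability above $1/2$. Lemma 8 gives $\mathbb E\xi=o(1)$.

**Step 2: a likely event.** Let $E\in\mathcal G$ be the intersection of the following events.

1. At least $N$ current cells have $\pi_x\ge1/2$.
2. At most $C_2N$ current cells have $\pi_x\ge1/8$.
3. At most $N/8$ current cells have $\pi_x>1-c_2$.
4. Every cell of an earlier stage has $\mu_x\le b_r$.
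5. In Case II, the current block has $Y_s\le C_3$.

We choose the constants so that each event fails with $\mathbb P_{\rm act}$-probability at most $\varepsilon$.

The count in event 1 is binomial with mean at least $J\nu_s(0)\ge2N$. Chebyshev's inequality bounds its failure probability by $2/N\le\varepsilon$.

For $z\in(0,1)$, the expected number of cells with $\pi_x\ge z$ is at most $1/z$ times the expected number of high cells with $\pi_x\ge z$. By Lemma 7(a), it is at most $CNz^{-1}\sqrt{(1-z)/z}$, with $C$ absolute. Markov's inequality handles events 2 and 3. The constants $C_2$ and $c_2$ depend on $\varepsilon$ but not on $D$. Event 5 follows from Lemma 7(b) and Markov's inequality.

Event 4 always holds in Case I, because $h\le g$. In Case II, the cells of stage $r-j$ satisfy $\mu_x\le b_r-jg+h\min\{1,2qY\}$, where $Y$ is that stage's activity likelihood ratio. A violation requires both $j<h/g$ and $Y>C_0j/2$. Separate the active and inactive possibilities and apply Lemma 7(c). The total failure probability is at most
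$$
\frac{qh}g+\sum_{j\ge1}\frac Cj\Big(\frac{C_0j}2\Big)^{-1/2}\le\frac1{C_0}+\frac C{\sqrt{C_0}},
$$
with $C$ absolute. This is at most $\varepsilon$ for large $C_0$. Earlier stages have the same law under $\mathbb P$ and $\mathbb P_{\rm act}$, so $\mathbb P_{\rm act}(E^c)\le5\varepsilon$.

**Step 3: avoiding promising cells costs accuracy.** Let $F$ be the event that $\sum_{x\text{ current}}w_x\pi_x\ge3/8$. On $E$, event 1 gives $V\ge b_r+\alpha h/2$. On $E\setminus F$, event 4 gives $\langle w,\mu\rangle\le b_r+3\alpha h/8+\xi$.

For any $G\in\mathcal G$ we have $\mathbb E[\alpha\mathbb 1_G]=q\,\mathbb P_{\rm act}(G)$. Hence (13) and (11) yield
$$
\mathbb P_{\rm act}(E\setminus F)\le\frac8{qh}\big(\Delta_t+o(1)\big)\le CR\Delta_t+o(1). \tag{14}
$$

**Step 4: using them leaves uncertainty.** Let $\mathcal X$ be the set of current cells with $1/8\le\pi_x\le1-c_2$. On $E\cap F$, the cells below this range contribute at most $1/8$ to $\sum w_x\pi_x$. By event 3, so do the cells above it. Thus $\sum_{\mathcal X}w_x\ge1/8$. Event 2 and the Cauchy–Schwarz inequality give $\sum_{\mathcal X}w_x^2\ge1/(64C_2N)$.

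Condition on $\mathcal G$, on activity, and on all proportions outside $\mathcal X$. Then $\langle w,p\rangle$ is a constant plus $h\sum_{\mathcal X}w_xX_x$, with independent $X_x\sim\mathrm{Ber}(\pi_x)$. Its variance is at least $c_2h^2/(512C_2N)$, and each summand is at most $h/N$.

By Berry–Esseen, any interval of length $3\tau$ has conditional probability at most $C'(\tau\sqrt N/h+N^{-1/2})$. Here $C'$ does not depend on $D$. Choose $D$ large and let $\tau$ be a small multiple of $h/\sqrt N=h_0\sqrt{R/L}$. Then
$$
\mathbb P_{\rm act}\big(E\cap F\cap\{|\mathcal C|\le\tau\}\cap\{\operatorname{dist}(\langle w,p\rangle,\mathcal C)\le\tau\}\big)\le\varepsilon. \tag{15}
$$

**Step 5: long intervals are also long under the prior.** In Case II, the density of $\mathbb P_{\rm act}$ relative to $\mathbb P$ on $\mathcal G$ is $Y_s/(qY_s+1-q)$. On $E$ this is at most $2C_3$. In Case I the density is one. In both cases,
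$$
\mathbb P_{\rm act}(E\cap\{|\mathcal C|>\tau\})\le C\,\mathbb P\{|\mathcal C|>\tau\}. \tag{16}
$$
Adding (14), (15), (16) and $\mathbb P_{\rm act}(E^c)\le5\varepsilon$ proves (12). □

### B.5 Proof of Theorem 5

Fix $H=H(R,\delta)$ so that the $o(1)$ term in (12) is at most $\varepsilon/2$.

Let $m$ be a multiple of $N$, and take a pool of size $n=\rho m$. Give each cell $m/N$ instances. Given the cell proportions, draw their labels independently. Label all remaining instances zero. The cells occupy a fraction
$$
f\le\frac1\rho\sum_{r<R}K_r(M_r+H)
$$
of the pool. The sum is bounded in terms of $R$ and $\delta$, so $f$ is as small as we wish once $\rho\ge\rho_1(R,\delta)$. The selector applies the rule of Section B.4 to the observed cell counts. It returns a group of size $m$, which is eligible.

Fix a budget $t$ and condition on the cell proportions. The number of draws that land in cells is $\mathrm{Bin}(t\rho,f)$, which is within $f$ of the corresponding Poisson law. The probability that an instance is drawn twice vanishes as $m\to\infty$. Without repetitions, the order and identities of the draws can be generated from the cell counts by independent randomization. Any finite-pool procedure can therefore be simulated in the Poisson model, with total variation error at most $f+o_m(1)$. This holds under both $\mathbb P$ and $\mathbb P_{\rm act}$.

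An eligible output $I$ has weights $w_x=|I\cap x|/|I|\le1/N$. At most $2L\rho$ of its instances have been observed. Its other labels are independent given the data, the random seed and the cell proportions. Hence $\mathbb E|p_I-\langle w,p\rangle|\le2L\rho/m+m^{-1/2}$ under either law, uniformly over procedures.

Now average (12) over the budgets, omitting those that are not regular. Under pointwise coverage, the coverage probability under $\mathbb P_{\rm act}$ is at least $1-\delta$ at each budget, because $\mathbb P_{\rm act}$ is a mixture over labelings. In Case I, average coverage gives the same bound on average, because $\mathbb P_{\rm act}=\mathbb P$.

The omitted budgets account for at most $2\varepsilon$ of coverage. Omitting them cannot increase the summed cost, since every $\Delta_t\ge0$. In the finite pool, Markov's inequality bounds the average of $\mathbb P\{|\mathcal C_t|>\tau\}$ by $\text{width}/\tau$. We obtain
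$$
1-\delta-2\varepsilon\le6\varepsilon+\frac\varepsilon2+CR\cdot\text{cost}+\frac{C\cdot\text{width}}\tau+CR\big(f+o_m(1)\big).
$$
Choose $\rho_1$, and then $m$, so that the last term is at most $\varepsilon/2$. Choose $c_*$ so that $Cc_*\le\varepsilon$. Since $1-\delta=12\varepsilon$, a cost of at most $c_*/R$ forces $\text{width}\ge2\varepsilon\tau/C$. Decreasing $c_*$ if necessary proves both statements. □

### B.6 Proof of Proposition 6

Use the same construction with $R=\lfloor L/D\rfloor$, $J=1$ and $q=1$, so that $\mathbb P_{\rm act}=\mathbb P$. Let the selector find the most probable block of the current stage and return its $N$ ordinary cells with the largest $\Lambda_s$.

Define $E$ using only events 1–3. At a regular budget, Lemma 8 and event 1 give $\mathbb P(E\setminus F)=o(1)$ for this selector. Step 4 is unchanged. Thus (12) holds without the cost term. The argument of Section B.5 then gives width at least $c\sqrt{R/L}$, which is bounded below in terms of $\delta$. □

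## C Scope of the guarantees

The results are minimax statements over selectors. A particular selector may admit much narrower intervals.

The cost is a signed average over budgets, so a loss at one budget may be offset by a gain at another. Average coverage suits a system that is retrained and assessed as labels accumulate. It gives no guarantee at one specified budget.

The threshold $\rho_0$ does not depend on $L$, but our proof makes it grow very quickly as $\Delta\to0$. We have not determined the trade-off for moderate pool-to-group ratios, or under average coverage when $\Delta<e^{-L^{1/3}}$.

The lower bound for classification requires the output to belong to a prescribed class. When any classifier may be returned, Proposition 2 and Theorem 4 still apply, but we do not know whether they are sharp.
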